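# The Exact Acceleration Exponent of Asynchronous Anderson Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Anderson acceleration (AA) speeds up asynchronous distributed gradient methods in experiments, but the known guarantees are no better than those without it. Delays destroy the Krylov structure that explains AA in the synchronous case. We determine how much acceleration remains for the method ADGM-AA of Li & Wu (2026). On quadratic problems with smoothness $L$ and condition number $\kappa$, full-memory ADGM-AA with $n$ workers and step-size $\alpha=1/L$ reaches accuracy $\varepsilon$ in $O((n\kappa)^{3/5}\log(1/\varepsilon))$ epochs under arbitrary delays. The exponent $3/5$ is sharp, already for two workers and bounded delays. For any $\alpha\le 1/L$, the sharp exponent is $\pi/(2\pi-2\arcsin(\sqrt{\alpha L}/2))$, which decreases to the synchronous value $1/2$ as $\alpha\to0$. A Galerkin choice of the coefficients attains $1/2$ exactly. For non-quadratic strongly convex problems, a restarted and safe-guarded variant converges globally and has the accelerated rate asymptotically.

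## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where worker $i$ evaluates gradients of the convex $L$-smooth function $f_i$ and a master maintains the iterate. The average $f$ is $\mu$-strongly convex, and $\kappa=L/\mu$. In an asynchronous method the master updates whenever a gradient arrives. Progress is measured in epochs, which are periods in which every worker returns a fresh gradient.

The asynchronous gradient method DAve-G (Mishchenko et al., 2018) needs on the order of $\kappa$ epochs per digit of accuracy. Li & Wu (2026) combined it with AA and observed large speedups. Their method, ADGM-AA, uses neither $\mu$ nor a delay bound. Their analysis treats the AA step as a summable error, so it cannot show a gain over DAve-G. They also point out that the existing theory of AA does not cover delayed residuals. We ask whether the method provably accelerates, and by how much.

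### 1.1 Related work

#### 1.1.1 Anderson acceleration

For affine maps, AA (Anderson, 1965) with full memory is essentially GMRES (Walker & Ni, 2011). This gives the $\sqrt\kappa$ complexity for synchronous gradient descent on quadratics. Scieur et al. (2016) treat nonlinear problems by regularizing the coefficients. Finite windows are analysed by Evans et al. (2020) and Lerman & Zhang (2026), and inexact evaluations by Toth et al. (2017). These results concern iterations without delays.

Coleman & Sosonkina (2026) study asynchronous AA experimentally. They find that it fails for the Jacobi iteration, and ask whether the computation can be reorganized to restore acceleration. There is reason for doubt, since varying the preconditioner can slow even fully orthogonalized conjugate gradients to the speed of steepest descent (Knyazev & Lashuk, 2007).

#### 1.1.2 Asynchronous distributed optimization

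With delay $D\ge1$, span methods need $\Omega(D\sqrt\kappa\log(1/\varepsilon))$ updates, and waiting for fresh gradients attains this bound (Arjevani et al., 2020). Acceleration without waiting is more delicate. Gürbüzbalaban et al. (2026) show that a delay of one step removes the $\sqrt\kappa$ rate of the heavy-ball and Nesterov methods with constant parameters. Their method DREAM restores it for a fixed delay, and Fang et al. (2018) handle bounded varying delays with a quadratic dependence on the bound. Both tune their parameters to $\mu$ and the delays. We know of no earlier accelerated rate for asynchronous AA.

### 1.2 Contribution

For a step-size $\alpha\in(0,1/L]$, let

$$\beta=\alpha L,\qquad \theta=\arcsin\frac{\sqrt\beta}{2},\qquad \gamma=\frac{\pi}{2(\pi-\theta)}\in\Big(\frac12,\frac35\Big].\tag{2}$$

1) On quadratics, full-memory ADGM-AA needs $O((n\kappa/\beta^2)^\gamma\log(1/\varepsilon))$ epochs for every delay sequence (Theorem 4.1).

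2) The exponent $\gamma$ is sharp for every $\beta\in(0,1]$ (Theorem 4.2).

3) A Galerkin variant needs $O(\sqrt{n\kappa/\beta}\log(1/\varepsilon))$ epochs, still without using $\mu$ or the delays (Theorem 4.3).

4) A finite-memory variant converges globally on non-quadratic problems, with asymptotic exponent $\gamma$ (Theorem 4.4).

The upper bound extends to general linear systems and answers the question of Coleman & Sosonkina for full memory (Corollary 4.2).

Several earlier ideas enter the proofs. Deriving acceleration from orthogonality relations alone goes back to Nemirovski & Yudin (1983); see also Drori & Taylor (2020). Angle-dependent rates occur in numerical-range bounds for GMRES (Beckermann et al., 2005). Our lower bound builds a problem from prescribed residuals, in the spirit of Greenbaum et al. (1996), and uses a resisting oracle.

### 1.3 Outline

Section 2 reviews DAve-G and ADGM-AA. Section 3 describes the search space and two variants. Section 4 states the results, and Section 5 concludes. The proofs are collected in Appendix A.

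### 1.4 Notation

Stacked vectors $\mathbf x=(x^1,\dots,x^n)$ carry the inner product $\langle\mathbf x,\mathbf y\rangle=\frac1n\sum_i\langle x^i,y^i\rangle$. For complex vectors it is conjugate-linear in the first argument. We write $[v]=(v,\dots,v)$, $\mathbf x_k=[x_k]$ and $\mathbf x^\star=[x^\star]$, where $x^\star$ solves (1). The closed sector $\{z\in\mathbb C:|\arg z|\le\theta\}\cup\{0\}$ is denoted by $\Sigma_\theta$. We put $\tau=2\theta/\pi$, so that $1/\gamma=2-\tau$.

## 2 Preliminaries: DAve-G and ADGM-AA

### 2.1 DAve-G

Define

$$\mathrm T(\mathbf x)=\Big[\frac1n\sum_i\big(x^i-\alpha\nabla f_i(x^i)\big)\Big],\qquad \mathbf r(\mathbf x)=\mathbf x-\mathrm T(\mathbf x).$$

Note that $\mathbf r([x])=[\alpha\nabla f(x)]$. The master stores a stacked point $\hat{\mathbf x}_k$ with its gradients, starting from $\hat{\mathbf x}_0=\mathbf x_0$. At each update $k\ge1$, one worker $i_k$ reports its gradient at one of $x_0,\dots,x_k$, and that iterate replaces block $i_k$. **Simultaneous messages are processed one at a time.** Thus $\hat x_k^i=x_{k-d_k^i}$ for some delays $d_k^i\ge0$. The DAve-G step is $[x_{k+1}^{\rm DAve}]=\mathrm T(\hat{\mathbf x}_k)$.

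Following Mishchenko et al. (2018), we let epoch $t$ end at update $k_t$, where

$$k_0=0,\qquad k_t=\min\{k:\ k-d_k^i>k_{t-1}\text{ for all }i\}.$$

If all delays are at most $D$, then $k_t\le t(D+1)$.

### 2.2 ADGM-AA

For a map $\Phi$ and a window $a,\dots,k$, write

$$\Phi_{a,k}(c)=\Phi(\hat{\mathbf x}_a)+\sum_{j=a+1}^kc_j\big(\Phi(\hat{\mathbf x}_j)-\Phi(\hat{\mathbf x}_{j-1})\big).$$

ADGM-AA chooses $c$ to minimize $\|\mathbf r_{a,k}(c)\|$ and proposes $[x_{k+1}^{\rm AA}]=\mathrm T_{a,k}(c)$. The safe-guard of Li & Wu (2026) accepts the proposal if

$$\|x_{k+1}^{\rm AA}-x_{k+1}^{\rm DAve}\|\le\eta_k,\qquad \eta_k=\eta_0(k+1)^{-1-\epsilon},\quad \eta_0,\epsilon>0.\tag{3}$$

By *full-memory ADGM-AA* we mean that $a=0$ and every proposal is accepted. For affine $\mathrm T$, with $\mathcal X_k=\operatorname{aff}\{\hat{\mathbf x}_0,\dots,\hat{\mathbf x}_k\}$, this reads

$$\bar{\mathbf x}_k=\arg\min_{\mathbf x\in\mathcal X_k}\|\mathbf r(\mathbf x)\|,\qquad \mathbf r_k=\mathbf r(\bar{\mathbf x}_k),\qquad \mathbf x_{k+1}=\bar{\mathbf x}_k-\mathbf r_k.\tag{4}$$

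## 3 Algorithm development

### 3.1 The search space

Synchronous AA searches along each past residual. In (4), the residual $\mathbf r_k$ may never become a search direction, because different workers read different iterates. The following observation replaces this property.

Each difference $\hat{\mathbf x}_j-\hat{\mathbf x}_{j-1}$ is supported on one block. Hence the search space is a product:

$$\mathcal X_k=\mathbf x_0+\mathbf V_k,\qquad \mathbf V_k=V_k^1\times\dots\times V_k^n.$$

At the end of epoch $t$ we have $\hat x_{k_t}^i=x_{\sigma_i(t)+1}$ for some $\sigma_i(t)\in[k_{t-1},k_t)$. Then $r^i_{\sigma_i(t)}=\bar x^i_{\sigma_i(t)}-\hat x^i_{k_t}\in V^i_{k_t}$, and therefore

$$\mathbf q_t:=\big(r^1_{\sigma_1(t)},\dots,r^n_{\sigma_n(t)}\big)\in\mathbf V_{k_t}.\tag{5}$$

Every epoch thus supplies a direction assembled from blocks of different residuals.

### 3.2 A Galerkin variant

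Let $\mathbf y_j=(\hat x_j^i-\alpha\nabla f_i(\hat x^i_j))_{i=1}^n$, which the master already knows. *Galerkin ADGM-AA* replaces the minimization in (4) by the conditions

$$\bar{\mathbf x}_k\in\mathcal X_k,\qquad\langle\mathbf r(\bar{\mathbf x}_k),\mathbf y_j-\mathbf y_{j-1}\rangle=0\quad(1\le j\le k).\tag{6}$$

This is a weighted form of the type-I rule of Fang & Saad (2009). Property (5) still holds.

### 3.3 A restarted variant with a safe-guard

For non-quadratic problems we limit the memory and regularize the coefficients, as in Scieur et al. (2016).

---

**Algorithm 1** Master process with restarts

**Input:** $x_0$, step-size $\alpha$, memory $m$, regularization $\lambda>0$, thresholds $\eta_k$. Set $a=0$.

At update $k=0,1,2,\dots$:

1. If $k=a+m$, set $a=k$.
2. If $k<a$, set $x_{k+1}=x_{k+1}^{\rm DAve}$ and skip steps 3–4.
3. Minimize $\|\mathbf r_{a,k}(c)\|^2+\lambda^2\|\mathbf r(\hat{\mathbf x}_a)\|^2\|c\|^2$, taking $c=0$ if $\mathbf r(\hat{\mathbf x}_a)=0$. Set $[x^{\rm AA}_{k+1}]=\mathrm T_{a,k}(c)$.
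4. If (3) holds, set $x_{k+1}=x^{\rm AA}_{k+1}$. Otherwise set $x_{k+1}=x^{\rm DAve}_{k+1}$ and $a=2k+1$.

---

In both variants, the workers compute and communicate exactly as in ADGM-AA.

## 4 Convergence analysis

**Assumption 4.1** (smoothness and convexity). *Each $f_i$ is convex and $L$-smooth, $f$ is $\mu$-strongly convex, and $\alpha\in(0,1/L]$.*

**Assumption 4.2** (quadratic objectives). *Each $f_i$ is quadratic.*

Under these assumptions, put $K_i=\alpha\nabla^2f_i$ and $K=\frac1n\sum_iK_i$. The $K_i$ need not commute. We have $\mathbf r(\mathbf x)=\mathbf A(\mathbf x-\mathbf x^\star)$, where

$$\mathbf A\mathbf v=\mathbf v-\Big[\frac1n\sum_i(I-K_i)v^i\Big].$$

The first lemma explains where the angle $\theta$ comes from.

**Lemma 4.1.** *Under Assumptions 4.1–4.2, with $\theta$ as in (2) and $\nu=\alpha\mu/2$, every complex $\mathbf v$ satisfies*

$$\|\mathbf v-\mathbf A\mathbf v\|\le\|\mathbf v\|,\qquad\langle\mathbf v,\mathbf A\mathbf v\rangle\in\Sigma_\theta,\qquad\operatorname{Re}\langle\mathbf v,\mathbf A\mathbf v\rangle\ge\nu\|\mathbf v\|^2.\tag{7}$$

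*Proof.* Appendix A.1. □

The next lemma takes the place of Chebyshev polynomials.

**Lemma 4.2.** *Let a real operator $\mathbf A$ on an orthogonal sum of $n$ Euclidean blocks satisfy (7) for some $\theta\in(0,\pi/2]$ and $\nu>0$. Let $k_0<\dots<k_p$ and $\sigma_i(t)\in[k_{t-1},k_t)$ be integers. Given real vectors $\mathbf r_{k_0},\mathbf r_{k_0+1},\dots,\mathbf r_{k_p}$, put $\mathbf q_t=(r^i_{\sigma_i(t)})_{i=1}^n$. Suppose that*

$$\langle\mathbf r_k,\mathbf r_j\rangle=\|\mathbf r_k\|^2\quad(j\le k),\tag{8}$$

$$\langle\mathbf r_{k_l},\mathbf A\mathbf q_t\rangle=0\quad(1\le t\le l\le p).\tag{9}$$

*Then*

$$\|\mathbf r_{k_0}\|^2\ge\Big(1+\frac{\nu\sin^2\theta}{96\,n}\,p^{2-\tau}\Big)\|\mathbf r_{k_p}\|^2.$$

*Proof.* Appendix A.2. □

**Theorem 4.1** (acceleration under arbitrary delays). *Suppose that Assumptions 4.1–4.2 hold, and let $p_\star=\lceil(768\,n\kappa/\beta^2)^\gamma\rceil$. For every delay sequence and all $k\ge k_t$, full-memory ADGM-AA satisfies*

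$$\|\nabla f(x_{k+1})\|^2\le2^{-\lfloor t/p_\star\rfloor}\|\nabla f(x_0)\|^2.$$

*Proof.* Appendix A.3. □

With bounded delays, both candidates in (3) converge geometrically to $x^\star$. The safe-guard is therefore never triggered when $\eta_0$ is large enough.

**Corollary 4.1.** *For $\alpha=1/L$ we have $p_\star=O((n\kappa)^{3/5})$. For $\alpha=1/(L\ln^2(en\kappa))$ we have $p_\star=O(\sqrt{n\kappa}\,\ln^2(en\kappa))$.*

*Proof.* In the first case $\theta=\pi/6$. In the second, $\gamma-\frac12=O(1/\ln(en\kappa))$. □

The dependence of the exponent on the step-size is real.

**Theorem 4.2** (sharpness). *There exist an absolute constant $C$ and a schedule for two workers, who report alternately with delays at most $12$, with the following property. For all $\beta\in(0,1]$, $\kappa\ge C$ and $N\ge1$, there are a problem satisfying Assumptions 4.1–4.2 and a point $x_0\ne x^\star$ for which full-memory ADGM-AA satisfies*

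$$\|\nabla f(x_k)\|\ge\tfrac13\exp(-Ck/\kappa^{\gamma})\,\|\nabla f(x_0)\|\qquad(0\le k\le N).$$

*Proof.* Appendix A.4. □

For this schedule and fixed $\beta$, the worst-case complexity is therefore $\Theta(\kappa^\gamma\log(1/\varepsilon))$. The safe-guard does not remove the lower bound, since shrinking $x_0-x^\star$ makes (3) hold during the first $N$ updates.

The Galerkin rule recovers the exponent $1/2$, which is optimal for first-order methods (Nemirovski & Yudin, 1983).

**Theorem 4.3.** *Suppose that Assumptions 4.1–4.2 hold with $\alpha<1/L$, and let $p=\lceil2\sqrt{n\kappa/\beta}\rceil$. Galerkin ADGM-AA is well defined, and for every delay sequence and all $k\ge k_t$,*

$$f(x_{k+1})-f(x^\star)\le2^{-\lfloor t/p\rfloor}\big(f(x_0)-f(x^\star)\big).$$

*Proof.* Appendix A.5. □

We now drop Assumption 4.2.

**Theorem 4.4.** *Suppose that Assumption 4.1 holds, each $\nabla f_i$ is differentiable at $x^\star$, and the delays are at most $D$. Let*

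$$m\ge(D+1)\big(\lceil4\log_2(8\kappa/\beta)\rceil p_\star+1\big).$$

*There is $\lambda_0>0$, independent of $x_0$ and of the delay sequence, such that the following holds for all $\lambda\in(0,\lambda_0]$. From every $x_0$, Algorithm 1 rejects only finitely many proposals, and*

$$\limsup_{k\to\infty}\|x_k-x^\star\|^{1/k}\le2^{-1/(8(D+1)p_\star)}.$$

*Proof.* Appendix A.6. □

For the same thresholds $\eta_k$, the bound of Li & Wu (2026, Corollary 4.1) decays only polynomially in $k$.

Finally, consider a linear system $\mathbf A\mathbf x=\mathbf b$ split into $n$ block columns, with $\mathbf r(\mathbf x)=\mathbf A\mathbf x-\mathbf b$. Worker $i$ reads block $i$ of an iterate and returns its product with block column $i$. The master can then run (4), with $\mathbf x_k$ now an arbitrary stacked vector.

**Corollary 4.2.** *If $\mathbf A$ is symmetric and $\nu I\preceq\mathbf A\preceq2I$ with $0<\nu\le1$, then under arbitrary delays $\|\mathbf r_k\|^2$ is halved every $O(\sqrt{n/\nu}\,\ln(en/\nu))$ epochs.*

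*Proof.* Appendix A.3. □

After symmetric diagonal scaling, this covers every convergent Jacobi iteration for a symmetric positive definite system.

## 5 Conclusion

Anderson acceleration survives arbitrary delays. Its worst-case exponent on quadratics lies strictly between those of conjugate gradients and gradient descent, and it equals $3/5$ for the step-size $1/L$. Smaller step-sizes bring it close to $1/2$, and the Galerkin rule attains $1/2$.

The results assume exact arithmetic and do not cover short sliding windows. We have not optimized the constants or shown that the dependence on $n$ is necessary, and $\lambda_0$ is not explicit. The lower bound uses nearly dependent iterates and lets each worker queue up to six of them. The bounded-delay model of Li & Wu permits this, but we do not know the exact exponent when each worker holds only one iterate at a time.

## A Proofs

### A.1 Proof of Lemma 4.1

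Since $0\preceq K_i\preceq\beta I\preceq I$, we have $\|I-\mathbf A\|\le1$. Write $\mathbf v=[g]+\mathbf u$ with $\sum_iu^i=0$. Then $\mathbf A\mathbf v=\mathbf u+[\frac1n\sum_iK_iv^i]$, so

$$\langle\mathbf v,\mathbf A\mathbf v\rangle=\|\mathbf u\|^2+\langle g,Kg\rangle+\frac1n\sum_i\langle K_ig,u^i\rangle.$$

Because $K_i^2\preceq\beta K_i$, the last term has modulus at most

$$\sqrt{\beta\langle g,Kg\rangle}\,\|\mathbf u\|\le\sin\theta\,\big(\|\mathbf u\|^2+\langle g,Kg\rangle\big).$$

This gives the sector condition. The last inequality in (7) follows from $\sin\theta\le\frac12$, $K\succeq\alpha\mu I$ and $\alpha\mu\le1$. □

### A.2 Proof of Lemma 4.2

Let $\Delta=\|\mathbf r_{k_0}\|^2-\|\mathbf r_{k_p}\|^2$. By (8), the increments $\mathbf r_k-\mathbf r_{k-1}$ are mutually orthogonal, and their squared norms sum to $\Delta$. If $\Delta=0$, all $\mathbf r_k$ are equal, and (7) and (9) force them to vanish. We therefore assume $\Delta>0$ and put $b=\sqrt{2n\Delta}$.

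**Step 1: a polynomial with values near the sector.** For $|z|=1$, define

$$\mathbf R(z)=\sum_{t=1}^pz^t\mathbf r_{k_t},\qquad\mathbf E(z)=\sum_{t=1}^pz^t(\mathbf q_t-\mathbf r_{k_t}).$$

Block $i$ of $\mathbf E(z)$ equals block $i$ of $\sum_tz^t(\mathbf r_{\sigma_i(t)}-\mathbf r_{k_t})$. That sum uses each increment at most once, with a coefficient of modulus one, so its squared norm is at most $\Delta$. Hence $\|\mathbf E(z)\|^2\le n\Delta$.

By (9),

$$F(z)=\sum_{l,t=1}^pz^{t-l}\langle\mathbf r_{k_l},\mathbf A\mathbf q_t\rangle$$

is a polynomial of degree less than $p$ with $F(0)=0$. On the unit circle, $F=G+\langle\mathbf A^\top\mathbf R,\mathbf E\rangle$, where $G=\langle\mathbf R,\mathbf A\mathbf R\rangle\in\Sigma_\theta$. Expanding $\|(I-\mathbf A^\top)\mathbf v\|^2\le\|\mathbf v\|^2$ gives

$$\|\mathbf A^\top\mathbf v\|^2\le2\operatorname{Re}\langle\mathbf v,\mathbf A\mathbf v\rangle.\tag{10}$$

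With $s=\sqrt{\operatorname{Re}G}$, we obtain on the circle

$$|F-G|\le sb,\qquad\operatorname{Re}(F+b^2)\ge s^2-sb+b^2\ge\tfrac34\max\{s^2,b^2\}.\tag{11}$$

**Step 2: moving into a sector.** By (11) and the minimum principle, $F+b^2$ has positive real part on the closed disc. Its principal square root is therefore analytic there. Since $\operatorname{Re}\sqrt\zeta\ge\sqrt{\operatorname{Re}\zeta}$ when $\operatorname{Re}\zeta\ge0$, on the circle we have

$$\big|\sqrt{F+b^2}-\sqrt{G+b^2}\big|=\frac{|F-G|}{|\sqrt{F+b^2}+\sqrt{G+b^2}|}\le\frac{b}{1+\sqrt3/2}\le0.54\,b.$$

The convex cone $\Sigma_{\theta/2}$ contains $\sqrt{G+b^2}$. It also contains the disc of radius $0.54b$ centred at $0.54b/\sin(\theta/2)$. Hence

$$h=\sqrt{F+b^2}+\frac{0.54\,b}{\sin(\theta/2)}$$

maps the circle into $\Sigma_{\theta/2}$. By the Poisson formula it maps the whole disc there. Moreover, $0<h(0)\le2.08\,b/\sin\theta$ and $|F+b^2|\le|h|^2$.

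**Step 3: growth.** An analytic function $\varphi$ on the disc with $\operatorname{Re}\varphi\ge0$ and $\varphi(0)>0$ satisfies Carathéodory's inequality $|\varphi(z)|\le\varphi(0)\frac{1+|z|}{1-|z|}$. Applying it to $h^{\pi/\theta}$ gives

$$|F(z)+b^2|\le h(0)^2(2p+1)^\tau\qquad\text{for }|z|=\frac p{p+1}.$$

A polynomial $P$ of degree at most $p$ satisfies $|P(1)|\le\varrho^{-p}\max_{|z|=\varrho}|P|$ for $0<\varrho<1$, by the maximum principle for $z^pP(1/z)$. Together with (11), this yields

$$s(1)^2\le\tfrac43\,e\,h(0)^2(3p)^\tau\le\frac{96\,n}{\sin^2\theta}\,p^\tau\Delta.$$

On the other hand, (7) and (8) give $s(1)^2\ge\nu\|\mathbf R(1)\|^2\ge\nu p^2\|\mathbf r_{k_p}\|^2$. Combining the two bounds proves the lemma. □

### A.3 Proofs of Theorem 4.1 and Corollary 4.2

The optimality condition for (4) is $\mathbf r_k\perp\mathbf A\mathbf V_k$. It implies (8), because $\mathbf r_j-\mathbf r_k\in\mathbf A\mathbf V_k$ for $j\le k$. It implies (9) because of (5). Lemma 4.2 therefore applies to any $p$ consecutive epochs, and these halve $\|\mathbf r_k\|^2$ whenever

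$$p^{2-\tau}\ge\frac{96\,n}{\nu\sin^2\theta}.$$

For Theorem 4.1, the right side equals $768n\kappa/\beta^2$ by Lemma 4.1. The norms $\|\mathbf r_k\|$ are nonincreasing, $\|\mathbf r_0\|=\alpha\|\nabla f(x_0)\|$, and

$$\alpha\|\nabla f(x_{k+1})\|=\|(I-\mathbf A)\mathbf r_k\|\le\|\mathbf r_k\|.\tag{12}$$

For Corollary 4.2, condition (7) holds for every $\theta$, and we take $\theta=1/\ln(en/\nu)$. □

### A.4 Proof of Theorem 4.2

Step 1 builds a model problem. Step 2 shows that (4) is slow on it if each worker's search space receives certain extra directions. Step 3 shows how arbitrarily small changes to the problem make the method generate prescribed directions itself. Steps 4 and 5 assemble the run.

We may assume $N\ge5$. Let $C_0\ge64$ be an absolute constant, fixed below, and put

$$\Omega=C_0/\beta,\qquad\omega=1-(20C_0/\kappa)^\gamma.$$

For $\kappa\ge80C_0$ we have $\frac12\le\omega<1$.

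**Step 1: the model problem.** Integrals are over the unit circle with normalized measure. Define

$$\phi(z)=(1-\omega z)^{-\tau},\qquad\Psi=1+\phi,\qquad w=\frac{|\Psi|^2}{2\operatorname{Re}\Psi}.$$

On the circle, $\phi$ and $\Psi$ lie in $\Sigma_\theta$, and $|\phi|\ge2^{-1/3}$. We have

$$\tfrac12\max\{1,|\phi|\}\le w\le3|\phi|,\qquad|\Psi-2w|^2=\frac{2w(\operatorname{Im}\phi)^2}{\operatorname{Re}\Psi}\le\beta w\big(w-\tfrac12\big).\tag{13}$$

The first bounds follow from $|\Psi|/2\le w\le|\Psi|$. The last uses $(\operatorname{Im}\phi)^2\le\frac\beta4|\phi|^2$ and $|\phi|^2\le|\Psi|^2-\operatorname{Re}\Psi=(2w-1)\operatorname{Re}\Psi$.

Let $\mathcal G$ be the space of real polynomials of degree at most $N$. Write $g=g_-+g_+$, where $g_-$ collects the terms of degree at most $4$. Let $\mathcal U$ be a separate copy of $\{g_+:g\in\mathcal G\}$. On $\mathcal G\oplus\mathcal U$ define the quadratic forms

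$$\|(g,u)\|^2=\int\Big(\frac{\Omega|g|^2}{|1-\omega z|^2}-w|g_+|^2+w|u|^2\Big),$$

$$\mathsf K_\pm(g,u)=\int\Big(|g_-|^2+w|g_+|^2\pm2\operatorname{Re}\big((\Psi-2w)g_+\bar u\big)+\beta\big(w-\tfrac14\big)|u|^2\Big).$$

By (13), both $\mathsf K_\pm$ are positive definite, and their cross term is at most $8w^2|g_+|^2+\frac\beta8|u|^2$ in modulus. Thus

$$\beta\|(g,u)\|^2-\mathsf K_\pm(g,u)\ge\int\Big(\frac{C_0|g|^2}{|1-\omega z|^2}-|g_-|^2-12w^2|g_+|^2+\frac\beta8|u|^2\Big).$$

To bound the negative terms, use $|g_+|^2\le2|g|^2+2|g_-|^2$ together with

$$\max|g_-|^2\le5\int|g_-|^2\le5\int|g|^2,\qquad\frac14\le w^2\le\frac{36}{|1-\omega z|^2}.$$

Also, $\int w^2$ is bounded by an absolute constant, because $2\tau\le\frac23$. The right side is therefore positive definite for a large enough absolute $C_0$. So $\|\cdot\|$ is a Euclidean norm, and the self-adjoint operators $K_1,K_2$ representing $\mathsf K_+,\mathsf K_-$ satisfy $0\prec K_i\prec\beta I$.

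Next, $\int|1-\omega z|^{-2}\le(1-\omega)^{-1}$ and $|1-\omega z|^{-2}\le2w(1-\omega)^{\tau-2}$. Hence

$$\|(g,0)\|^2\le10\,\Omega\,(1-\omega)^{\tau-2}\int\big(|g_-|^2+w|g_+|^2\big)=\frac{\kappa}{2\beta}\,\mathsf K_\pm(g,0).$$

Similarly, $\mathsf K_\pm(0,u)\ge\frac\beta2\|(0,u)\|^2$. The cross terms cancel in the average, so $K\succeq(2\beta/\kappa)I=2\alpha\mu I$.

Put $g_t=(\omega z)^t\in\mathcal G$ for $0\le t\le N$. Put $u_t=(\omega z)^t\in\mathcal U$ for $t\ge5$, and $u_t=0$ for $t\le4$. We now add two orthogonal summands.

- Take a Euclidean space $\mathcal Z$ and a linear map $Q:\mathcal G\to\mathcal Z$ with kernel $\operatorname{span}\{g_0,\dots,g_3\}$. For $\zeta\in\mathcal Z$, add $\frac\beta2\|\zeta\|^2+2\delta\langle\zeta,Qg\rangle$ to both forms. Let $\mathcal M=\mathcal G\oplus\mathcal U\oplus\mathcal Z$.
- Take a space $\mathcal Y$ of dimension $6N$ on which $K_1=K_2=\frac\beta2I$. We call the members of a fixed orthonormal basis of $\mathcal Y$ *spare vectors*.

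For small $\delta>0$, on $\mathbb R^d\cong\mathcal M\oplus\mathcal Y$ we have

$$0\prec K_i\prec\beta I,\qquad K\succ\alpha\mu I.\tag{14}$$

The model problem is $\alpha f_i(x)=\frac12\langle x,K_ix\rangle$. Below, $K_i$, $K$ and $\mathbf A$ refer to it.

**Step 2: the model trajectory.** Define

$$\mathbf a_t=(g_t+u_t,\ g_t-u_t),\qquad\mathbf b_t=\mathbf A^{-1}\mathbf a_t,\qquad\boldsymbol\xi_t=\mathbf b_{t+1}-\mathbf b_t,$$

$$W_t^i=\operatorname{span}\{a_j^i,\xi_j^i:j<t\}\subseteq\mathcal M,\qquad\mathbf W_t=W_t^1\times W_t^2.$$

Since $u_0=0$, we have $\mathbf b_0=[x_0]$ for some $x_0\neq0$, which is our initial point. The definitions give

$$\langle\mathbf a_l,\mathbf a_t\rangle=\frac{\Omega\,\omega^{2\max\{l,t\}}}{1-\omega^2},\qquad\langle\mathbf a_l,\mathbf A\mathbf a_t\rangle=\int\Big((g_l)_-\overline{(g_t)_-}+\Psi\,(g_l)_+\overline{(g_t)_+}\Big).\tag{15}$$

As $\Psi$ is analytic with $\Psi(0)=2$, the second expression vanishes for $l>t$ and lies in $[\omega^{2t},2\omega^{2t}]$ for $l=t$. We need three properties.

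**(P1)** *$\mathbf b_t$ minimizes $\|\mathbf r\|$ over $\mathbf b_0+\mathbf W_t$, and $a_t^i\notin W_t^i$.*

Let $J$ equal $-I$ on $\mathcal U$ and $I$ on its orthogonal complement. Then $K_2=JK_1J$. The isometry $(v^1,v^2)\mapsto(Jv^2,Jv^1)$ thus commutes with $\mathbf A$ and fixes every $\mathbf a_j$ and $\boldsymbol\xi_j$. For $\mathbf v\in\{\mathbf a_j,\boldsymbol\xi_j\}$ it follows that

$$\langle\mathbf a_t,\mathbf A(v^1,0)\rangle=\langle\mathbf a_t,\mathbf A(0,v^2)\rangle=\tfrac12\langle\mathbf a_t,\mathbf A\mathbf v\rangle.$$

By (15), this vanishes for $j<t$ and is positive for $\mathbf v=\mathbf a_t$. Both claims follow.

**(P2)** *$W_t^i=\operatorname{span}\{g_j:j<t\}$ for $t\le4$. Moreover, $\boldsymbol\xi_0$ is a nonzero multiple of $[g_0]$, and $K_1g_0=K_2g_0$ is a nonzero multiple of $g_0-g_1$.*

For $j\le3$, the vector $K_1g_j=K_2g_j$ is nonzero, lies in $\mathcal G$, and is orthogonal to every $g_l$ with $l\ne j$. For $t\le3$, (15) shows that $g_t-g_{t+1}$ is orthogonal to every $g_l$ with $l>t$. It is therefore a combination of $K_ig_0,\dots,K_ig_t$. So $\boldsymbol\xi_t=[v]$ with $v\in\operatorname{span}\{g_0,\dots,g_t\}$, and the claims follow.

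**(P3)** *$g_t\notin W_t^1+W_t^2$.*

For $t\le4$, use (P2). In general, the two blocks of $\boldsymbol\xi_j$ have the same components $\xi_j^{\mathcal G}$ and $\xi_j^{\mathcal Z}$. These satisfy $\delta Q\xi_j^{\mathcal G}+\frac\beta2\xi_j^{\mathcal Z}=0$, since $\mathbf A\boldsymbol\xi_j$ has no $\mathcal Z$-component. If $g_t\in W^1_t+W^2_t$, then

$$g_t=\sum_{j<t}(c_jg_j+c_j'\xi_j^{\mathcal G}),\qquad\sum_{j<t}c_j'\xi_j^{\mathcal Z}=0.$$

So $\sum_jc_j'\xi_j^{\mathcal G}\in\ker Q$. For $t\ge4$ this contradicts the linear independence of $g_0,\dots,g_t$.

**Step 3: planting directions.** A *state* consists of two quadratics satisfying the bounds (14) and, for each worker $i$, a chain of affine subspaces

$$\{x_0\}\subseteq\dots\subseteq X^i_{\rm rep}\subseteq\dots\subseteq X^i_{\rm sent}$$

of dimensions $0,1,2,\dots$, with one member marked as $X^i_{\rm rep}$. The directions that successively extend $X^i_{\rm rep}$ to $X^i_{\rm sent}$ form the *queue* of worker $i$. The *current iterate* is $\mathrm T$ applied to the minimizer of $\|\mathbf r\|$ over $X^1_{\rm rep}\times X^2_{\rm rep}$. It depends continuously on the state. There are two operations.

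- *Send to $i$.* Append the affine hull of $X^i_{\rm sent}$ and the current iterate. This is allowed if the iterate lies outside $X^i_{\rm sent}$.
- *Report by $i$.* Advance the mark by one place.

Fix a sequence of operations. A state is *genuine* if it results from applying this sequence to trivial chains, using its own quadratics throughout. By Section 3.1, a genuine state records a run of (4), with one update per report. A state is *attainable* if it is a limit of genuine states.

Limits of attainable states are attainable. By continuity, an allowed operation takes an attainable state to one that is attainable for the extended sequence. The following *modification* also preserves attainability, provided (14) is kept: add

$$\tfrac12\langle x-x_0,\Pi E\Pi(x-x_0)\rangle$$

to $\alpha f_i$, where $E$ is symmetric and $\Pi$ projects orthogonally onto $(X^i_{\rm rep}-x_0)^\perp$. Indeed, this change is continuous in the state. It leaves $\nabla f_i$ unchanged on $X^i_{\rm rep}$, so it takes genuine states to genuine states.

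We say that a state *sits at $t$* if it has the model quadratics and each $X^i_{\rm rep}$ is $x_0+W_t^i$ plus the span of some spare vectors. Spare vectors are decoupled eigenvectors carrying no residual. By (P1), the minimizer is then $\mathbf b_t$ and the current iterate is $x=b_t^i-a_t^i$.

**Claim.** *Let an attainable state sit at $t$. Suppose that both $X^j_{\rm sent}$ contain $x+\mathbb Ry$, where the spare vector $y$ heads the queue of each worker in a nonempty set $S\subseteq\{1,2\}$. Let $\xi$ be an unused spare vector or, if $S=\{1,2\}$, any vector of $\mathcal M$. Extend the sequence of operations by reports of the workers in $S$, followed by sends to any chosen workers $j$ for which $\xi\notin X^j_{\rm sent}-x_0$. Then the state with the model quadratics, the advanced marks, and $\xi$ appended to the chosen queues is attainable.*

*Proof.* For $\chi\in\mathcal M+\mathbb R\xi$, let $\mathbf v\in\mathbf W_t$ minimize $\|\mathbf A\mathbf v+[\chi]\|$. Define a linear map $\Lambda$ by

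$$[\Lambda\chi]=\mathbf v-\mathbf A\mathbf v-[\chi].$$

Thus $\Lambda\chi$ is the change in the iterate when the residual map is shifted by $[\chi]$.

Put $W=W_t^1\cap W_t^2$. We first find $\chi$ with $\Lambda\chi\in\xi+W$. For a spare $\xi$, take $\chi=-\xi$. For $\xi\in\mathcal M$, it suffices to show that $\Lambda$ induces an injective map $\mathcal M\cap W^\perp\to\mathcal M/W$, since these spaces have equal dimension.

Suppose that $\chi\perp W$ and $\Lambda\chi\in W$. Then $\mathbf A\mathbf v+[\chi]=\mathbf v-[\Lambda\chi]$ lies in $\mathbf W_t$ and is orthogonal to $\mathbf A\mathbf W_t$. By (7) it is zero. Hence $\mathbf v=[\Lambda\chi]$ and $\chi=-K\Lambda\chi$. Since $\chi\perp\Lambda\chi$ and $K\succ0$, we get $\chi=0$.

In both cases we can write $\chi=\sum_{i\in S}\chi_i$ with $\chi_i\in\mathcal M+\mathbb R\xi$ and $\chi_i\perp W_t^i$. By (P3), some $h\in\mathcal M$ is orthogonal to $W_t^1+W_t^2$ but not to $g_t$. By adding multiples of $h$ to the $\chi_i$, we make the numbers $\langle g_t,\chi_i\rangle$, $i\in S$, equal and nonzero. This requires only an arbitrarily small change in their sum $\chi$.

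For each $i\in S$, apply the modification with $E=\varepsilon(y\chi_i^\top+\chi_iy^\top)$, noting that $\Pi E\Pi=E$. Then let these workers report. The other reported spare directions remain decoupled and receive coefficient zero. So the relevant search points are

$$\mathbf b_t+\mathbf v+(c_1y,c_2y),\qquad\mathbf v\in\mathbf W_t,$$

where $c_j=0$ if worker $j$ has not yet reported $y$. The residual at such a point is

$$\mathbf a_t+\mathbf A\mathbf v+\frac\varepsilon2\Big[\sum_{i\in S}c_i\chi_i\Big]+\mathbf A(c_1y,c_2y).$$

The last term is orthogonal to the others. After minimizing over $\mathbf v$, the squared norm is the following quadratic in $c$:

$$\|\mathbf a_t\|^2+\varepsilon\sum_{i\in S}c_i\langle g_t,\chi_i\rangle+\|\mathbf A(c_1y,c_2y)\|^2+O(\varepsilon^2\|c\|^2).$$

The third term is positive definite and symmetric in $c_1,c_2$. As $\varepsilon\to0$, the ratios $c_i/\varepsilon$, $i\in S$, therefore have a common limit $c^0$. It is nonzero because the linear term is nonzero. The new iterate lies in

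$$x+\tfrac12\varepsilon^2\big(c^0\Lambda\chi+o(1)\big)+\mathbb Ry.$$

Since $X^j_{\rm sent}\supseteq x+W+\mathbb Ry$, the sends are allowed for small $\varepsilon\ne0$. The appended subspaces tend to $X^j_{\rm sent}+\mathbb R\Lambda\chi$. Letting first $\varepsilon$ and then the change in $\chi$ tend to zero proves the Claim. □

**Step 4: the schedule.** Send $x_1=x_0-g_0$ to both workers, and let worker 1 report. The minimizer is $(x_0+cg_0,x_0)$, with $c\ne0$ because $\langle g_0,K_1g_0\rangle>0$. The iterate is $x_1+\frac c2(I-K_1)g_0$. By (P2), sending it to both workers appends $g_1$.

Next, modify $f_2$ with $E=\varepsilon(yg_0^\top+g_0y^\top)$ for a spare vector $y$, and let worker 2 report. The minimizer is $(x_0+c_1g_0,x_0+c_2g_0)$, and by (P1)–(P2) the coefficient $c_2$ has a nonzero limit as $\varepsilon\to0$. The iterate lies in

$$x_0-\tfrac\varepsilon2c_2\|g_0\|^2y+\operatorname{span}\{g_0,g_1\},$$

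so sending it to both workers appends $y$. Let $\varepsilon\to0$, and let both workers report $g_1$. We obtain an attainable state that sits at $2$, with both queues equal to $(y)$.

Round $t=2,\dots,N-1$ starts from an attainable state sitting at $t$. Both queues consist of the same $\min\{2^{t-2},4\}$ spare vectors. We proceed as follows.

1. Send the current iterate to both workers. By (P1) this is allowed and appends $a_t^i$.
2. If $t\ge4$, apply the Claim with $S=\{1,2\}$ to each of the first two spare vectors. The first application appends $\xi_t^1$ to queue 1, and the second appends $\xi_t^2$ to queue 2. If $\xi_t^i\in W_t^i+\mathbb Ra_t^i$, append an unused spare vector instead.
3. For each remaining spare vector ahead of $a_t^i$, apply the Claim with $S=\{1\}$ and then with $S=\{2\}$. Each application appends one unused spare vector to both queues.
4. Let the workers report $a_t^i$ and, if $t\ge4$, the directions appended in item 2.

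The state now sits at $t+1$, where for $t\le3$ we use (P2). The queues again have the required form.

The sequence of operations does not depend on $\beta$ or $\kappa$, and increasing $N$ only extends it. Reports alternate between the workers, and no queue has more than six entries. An iterate $x_{k+1}$ that is sent is thus reported by update $k+12$ and replaced by update $k+14$. All delays are at most $12$.

**Step 5: the gradients.** Consider an update $k<N$ recorded in the final state. Apart from spare directions, its search space lies between $\mathbf b_0+\mathbf W_t$ and $\mathbf b_0+\mathbf W_{t+1}$ for some $t\le k$. By (P1) and (15), its minimal residual satisfies

$$\|\mathbf r_k\|\le\|\mathbf a_t\|\le2\|\mathbf a_{t+1}\|,\qquad\langle\mathbf a_{t+1},\mathbf r_k\rangle=\|\mathbf a_{t+1}\|^2.$$

By (10), (15) and $\Omega\ge64$, we also have $\|\mathbf A^\top\mathbf a_{t+1}\|\le\frac14\|\mathbf a_{t+1}\|$. Therefore $\langle\mathbf a_{t+1},(I-\mathbf A)\mathbf r_k\rangle\ge\frac12\|\mathbf a_{t+1}\|^2$. The identity in (12) now gives

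$$\|\nabla f(x_{k+1})\|\ge\tfrac12\omega^{k+1}\|\nabla f(x_0)\|.$$

These finitely many gradients depend continuously on the final state. A sufficiently close genuine state satisfies the same inequalities with $\frac13$ in place of $\frac12$. Finally, $\omega\ge e^{-2(1-\omega)}\ge\exp(-40C_0/\kappa^\gamma)$, so $C=80C_0$ suffices. □

### A.5 Proof of Theorem 4.3

Let $\mathbf M=\operatorname{diag}(I-K_i)\succ0$, and let $\mathbf P$ be the orthogonal projection onto vectors with equal blocks. Then $\mathbf A=I-\mathbf P\mathbf M$, and $\mathbf S=\mathbf M\mathbf A$ is symmetric. So $\mathbf A$ is self-adjoint in the $\mathbf M$-inner product. Each of its eigenvalues is $1$ or an eigenvalue of $K$. Hence $\mathbf S\succ0$ and

$$\alpha\mu\|\mathbf v\|_{\mathbf S}^2\le\|\mathbf A\mathbf v\|_{\mathbf M}^2\le\|\mathbf v\|_{\mathbf S}^2.\tag{16}$$

Condition (6) says that $\mathbf e_k=\bar{\mathbf x}_k-\mathbf x^\star$ is $\mathbf S$-orthogonal to $\mathbf V_k$. Thus $\bar{\mathbf x}_k$ exists and is unique, and the $\mathbf e_k$ satisfy (8) in the $\mathbf S$-inner product.

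Put $\Delta_t=\|\mathbf e_{k_{t-1}}\|_{\mathbf S}^2-\|\mathbf e_{k_t}\|_{\mathbf S}^2$. For any finite set $\mathcal T$ of epochs, treating each block separately and using (16) gives

$$\Big\|\sum_{t\in\mathcal T}(\mathbf q_t-\mathbf r_{k_t})\Big\|_{\mathbf M}^2\le\sum_{i=1}^n\Big\|\sum_{t\in\mathcal T}(\mathbf e_{\sigma_i(t)}-\mathbf e_{k_t})\Big\|_{\mathbf S}^2\le n\sum_{t\in\mathcal T}\Delta_t.\tag{17}$$

By (5) and (6), $\mathbf q_t$ is $\mathbf M$-orthogonal to $\mathbf r_{k_t}$. So (17) implies $\|\mathbf q_t\|_{\mathbf M}^2\le n\Delta_t$. Since $\mathbf V_k$ is a product, (6) holds block by block: $r_k^i\perp(I-K_i)V_k^i$. For $l>t$ we have $\sigma_i(l)\ge k_t$, so the $\mathbf q_t$ are mutually $\mathbf M$-orthogonal.

Now sum over $p$ consecutive epochs, the last being epoch $l$, and let $\Delta$ be the sum of their $\Delta_t$. We obtain

$$\alpha\mu\,p^2\|\mathbf e_{k_l}\|_{\mathbf S}^2\le\alpha\mu\Big\|\sum_t\mathbf e_{k_t}\Big\|_{\mathbf S}^2\le\Big\|\sum_t\mathbf r_{k_t}\Big\|_{\mathbf M}^2\le4n\Delta.$$

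Since $\alpha\mu p^2\ge4n$, these epochs halve $\|\mathbf e_k\|_{\mathbf S}^2$.

Finally, $v=x_{k+1}-x^\star$ satisfies $[v]=\mathbf P\mathbf M\mathbf e_k$. Expanding gives

$$\|\mathbf e_k\|_{\mathbf S}^2=\|\mathbf e_k-[v]\|_{\mathbf M}^2+\langle v,Kv\rangle\ge2\alpha\big(f(x_{k+1})-f(x^\star)\big),$$

while $\|\mathbf e_0\|_{\mathbf S}^2=\langle x_0-x^\star,(K-K^2)(x_0-x^\star)\rangle\le2\alpha(f(x_0)-f(x^\star))$. □

### A.6 Proof of Theorem 4.4

Define $\mathbf A$ using the Hessians at $x^\star$. By Lemma 4.1 it satisfies (7) with $\nu=\beta/(2\kappa)\le\frac12$. Let $\delta_k$ be the largest of $\|x_j-x^\star\|$ over $\max\{0,k-D\}\le j\le k$. Let $B$ be the largest integer with $(D+1)(Bp_\star+1)\le m$. Then

$$B\ge4\log_2(8\kappa/\beta),\qquad m\le2(D+1)Bp_\star.$$

**Step 1: one cycle.** Consider a cycle starting at update $a$, and put $\delta=\delta_a$. Let $c_k$ be the coefficient vector at update $k$, padded with zeros. Comparison with $c=0$ gives $\|c_k\|\le1/\lambda$. As $\mathrm T$ is nonexpansive, $\|\mathbf r(\hat{\mathbf x}_a)\|\le2\delta$, and all candidates in the cycle lie within $C_1\delta$ of $x^\star$, where $C_1=(1+2\sqrt m/\lambda)^m$.

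Suppose that the cycle has no rejection. Put $\mathbf r_k=\mathbf r_{a,k}(c_k)$ and $\bar{\mathbf x}_k=\mathrm{id}_{a,k}(c_k)$, so that $\mathbf x_{k+1}=\bar{\mathbf x}_k-\mathbf r_k$. For fixed $\lambda$ and $\delta\to0$, differentiability gives $\mathbf r_k=\mathbf A(\bar{\mathbf x}_k-\mathbf x^\star)+o(\delta)$.

With $\ell=\lambda\|\mathbf r(\hat{\mathbf x}_a)\|$, define

$$\tilde{\mathbf r}_k=(\mathbf r_k,\ell c_k),\qquad\tilde{\mathbf A}=\mathbf A\oplus I,$$

and assign coefficient $j$ to block $i_j$. Then $\tilde{\mathbf A}$ satisfies (7). The $\tilde{\mathbf r}_k$ are residuals of nested least-squares problems, so they satisfy (8) and have norm at most $2\delta$.

Within this cycle take $k_t=a+t(D+1)$, and define $\sigma_i(t)$ as in Section 3.1. The assembled vectors are $\tilde{\mathbf q}_t=(\mathbf q_t,\ell\hat c)$, where $\hat c_j$ is entry $j$ of $c_{\sigma_{i_j}(t)}$. Let $\mathbb 1_t$ be the indicator vector of $a<j\le k_t$. As in (5),

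$$\mathbf q_t=\sum_j(\hat c-\mathbb 1_t)_j\,(\hat{\mathbf x}_j-\hat{\mathbf x}_{j-1}).$$

For $l\ge t$, the normal equation at update $k_l$ in the direction $\hat c-\mathbb 1_t$ gives

$$|\langle\tilde{\mathbf r}_{k_l},\tilde{\mathbf A}\tilde{\mathbf q}_t\rangle|\le\ell^2|\langle c_{k_l},\mathbb 1_t\rangle|+o(\delta^2)\le\big(4\lambda\sqrt m+o(1)\big)\delta^2.$$

A cycle admits only finitely many patterns of indices and block assignments. By compactness and Lemma 4.2, there is $\varepsilon_0>0$ with the following property. If vectors of norm at most $2$ satisfy (8) exactly and (9), for $\tilde{\mathbf A}$, up to an error $\varepsilon_0$, then their norms are at most $\frac52\,2^{-B/2}$ from index $k_{Bp_\star}$ onwards. Otherwise a limit would satisfy (8) and (9) exactly and violate the bound $2\cdot2^{-B/2}$.

Take $\lambda_0=\varepsilon_0/(8\sqrt m)$ and apply this property to $\tilde{\mathbf r}_k/\delta$. For small $\delta$, each of the last $D+1$ updates of the cycle satisfies

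$$\|x_{k+1}-x^\star\|\le\Big(1+\frac1\nu\Big)\|\mathbf r_k\|+o(\delta)\le\frac{8\kappa}\beta\,2^{-B/2}\delta.$$

Hence

$$\delta_{a+m}\le2^{-B/4}\delta_a.\tag{18}$$

**Step 2: global convergence.** Lemma 4.1 of Li & Wu (2026), the standard projected-gradient inequality, states in our normalization that

$$\|x^{\rm DAve}_{k+1}-x^\star\|^2\le\|\hat{\mathbf x}_k-\mathbf x^\star\|^2-2\alpha\big(f(x^{\rm DAve}_{k+1})-f(x^\star)\big).$$

By strong convexity, $\|x_{k+1}^{\rm DAve}-x^\star\|\le\varrho\delta_k$ with $\varrho=(1+\alpha\mu)^{-1/2}<1$. Every update therefore satisfies $\|x_{k+1}-x^\star\|\le\varrho\delta_k+\eta_k$. Since $\eta_k$ is summable, $\delta_k$ is bounded, and taking upper limits gives $\delta_k\to0$.

Suppose that a rejection occurs at a large index $k$. The DAve-G steps that follow give $\delta_{2k+1}\le\varrho^{\lfloor(k+1)/(D+1)\rfloor}\delta_k$. By Step 1, at every update $j>2k$ up to and including the next rejection, the two candidates differ by at most

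$$2C_1\,2^{-\lfloor(j-2k-1)/m\rfloor}\,\delta_{2k+1}\le C_2e^{-j/C_2},$$

where $C_2$ does not depend on $j$ or $k$. For large $k$ this is less than $\eta_j$, so no further rejection occurs.

Thus (18) holds for all late cycles. Together with the bound $C_1\delta_a$ inside each cycle, it gives

$$\limsup_{k\to\infty}\|x_k-x^\star\|^{1/k}\le2^{-B/(4m)}\le2^{-1/(8(D+1)p_\star)}.\qquad\square$$
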